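# Critical solutions of nonlinear equations: a short proof of local attraction under 2-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a sufficiently smooth mapping be 2-regular at one of its zeros in a nonzero direction annihilated by the Jacobian. Izmailov, Kurennoy and Solodov proved that Newton iterates with suitably small perturbations, started near this zero and near this direction, converge to it with asymptotic ratio 1/2, even when the zero is not isolated. We give a short, self-contained proof of their theorem, with the same assumptions and all of its conclusions. One rescaling of the iteration system replaces the block elimination of the original proof, and one Lyapunov function replaces the summation of errors along the trajectory. The argument also gives the leading term of the error, and it remains valid without second derivatives when the Jacobian is strongly semismooth at the solution.

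**Keywords** Perturbed Newton method · Critical solutions · 2-Regularity · Star-like domain · Lyapunov function

**Mathematics Subject Classification** 65H10 · 65K10 · 90C33

## 1 Introduction

Let $\bar u$ be a solution of the equation

$$\Phi(u)=0, \tag{1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$, and suppose that the Jacobian $A=\Phi'(\bar u)$ is singular. Other solutions may accumulate at $\bar u$. The question is whether a Newton-type method nevertheless converges to this particular one.

The methods are those of the perturbed Newton method (pNM) framework of Izmailov, Kurennoy and Solodov [10]. They pass from $u^k$ to $u^{k+1}=u^k+v^k$, where $v=v^k$ solves

$$\Phi(u^k)+\bigl(\Phi'(u^k)+\Omega(u^k)\bigr)v=\omega(u^k). \tag{2}$$

The perturbations $\Omega:\mathbb R^p\to\mathbb R^{p\times p}$ and $\omega:\mathbb R^p\to\mathbb R^p$ are restricted in size, but need not be continuous. With suitable parameters, and on the relevant domains, the Levenberg–Marquardt, LP-Newton and stabilized Newton–Lagrange methods all have this form [10, Sect. 3].

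Nonsingularity of $A$ is replaced by a second-order condition. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$, so that $\Pi A=0$.

**Definition 1** A mapping $\Phi$ that is twice differentiable at $\bar u$ is *2-regular* there in the direction $\bar v$ if the matrix

$$\Psi=A+\Pi\Phi''(\bar u)[\bar v]$$

is invertible.

The equality $\Psi x=0$ means that $Ax=0$ and $\Phi''(\bar u)[\bar v,x]\in\operatorname{im}A$. Hence any other projector along $\operatorname{im}A$ gives the same notion.

When 2-regularity holds in a nonzero direction $\bar v\in\ker A$, the solution is *critical* in the terminology of [10]; see Proposition 1 there. The main result of that paper, [10, Theorem 1], says that under the smoothness and size conditions recalled in Sect. 2, such a solution attracts every pNM sequence started in a small truncated cone around $\bar v$.

For the unperturbed method, convergence from cone-like regions goes back to Reddien [12]; see also Decker, Keller and Kelley [4]. The direct predecessor of [10] is the work of Griewank [8], whose proof Oberlin and Wright [11] adapted to strongly semismooth Jacobians. The perturbed theory has since been carried over to constrained equations [7] and to strongly semismooth derivatives [6], and has been combined with Anderson acceleration [3].

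The proof in [10], which builds on [8], has two laborious parts. The first splits (2) into two coupled systems, eliminates one unknown, and expands the inverses of a diagonal block and of its Schur complement. The second keeps the iterates in the cone by following the directions of both the iterates and their projections onto $\ker A$, and by summing the changes over all earlier steps. Both parts are avoided here.

- Multiplication by $I+\Pi/\|u^k-\bar u\|$ turns the matrix in (2) into a small perturbation of the fixed invertible matrix $\Psi$. A single identity then gives both estimates needed for one step.
- A weighted sum of three scalar quantities does not increase under a step. Its small sublevel sets are therefore invariant, and earlier iterates never enter the argument.

The underlying mechanism belongs to the earlier works [4, 8, 10, 12]: a step roughly halves the error and makes its component orthogonal to $\ker A$ quadratically small. Rescaling the degenerate equations is a familiar device in 2-regularity theory and in the blowing-up construction of bifurcation theory [1, 2], and weighted sums are standard Lyapunov functions. The contribution of this note is the proof obtained by combining these devices. It uses only Taylor's formula and elementary linear algebra. The comparison above is with [10]; we know of no comparably short proof of the theorem elsewhere.

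Section 2 contains the complete proof. Section 3 draws two further consequences from it.

As for notation, vector norms are Euclidean and matrix norms are the induced ones. For a bilinear mapping $B$, the matrix $B[u]$ acts by $B[u]x=B[u,x]$. Each $u\in\mathbb R^p$ is written as $u=u_1+u_2$, where $u_1\in(\ker A)^\perp$ and $u_2\in\ker A$. A set is star-like with respect to $\bar u$ if it contains the segment from $\bar u$ to each of its points.

## 2 Convergence of perturbed Newton iterates to a critical solution

The assumptions are those of [10, Theorem 1]. All estimates in them are understood as $u\to\bar u$.

**(A1)** $\Phi(\bar u)=0$, the mapping $\Phi$ is twice differentiable near $\bar u$, and $\Phi''(u)-\Phi''(\bar u)=O(\|u-\bar u\|)$.

**(A2)** $\Phi$ is 2-regular at $\bar u$ in a direction $\bar v\in\ker A$ with $\|\bar v\|=1$.

**(A3)** The perturbations satisfy

$$\begin{aligned}
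\Omega(u)&=O(\|u-\bar u\|), & \Pi\Omega(u)&=O\bigl(\|u_1-\bar u_1\|+\|u-\bar u\|^2\bigr),\\
\omega(u)&=O(\|u-\bar u\|^2), & \Pi\omega(u)&=O\bigl(\|u-\bar u\|\,\|u_1-\bar u_1\|+\|u-\bar u\|^3\bigr).
\end{aligned}$$

For $u\ne\bar u$, put

$$\theta(u)=\left\|\frac{u-\bar u}{\|u-\bar u\|}-\bar v\right\|,\qquad
\rho(u)=\frac{\|u_1-\bar u_1\|}{\|u-\bar u\|}+\|u-\bar u\|,$$

and define the truncated cones

$$K(\varepsilon,\delta)=\{u\mid 0<\|u-\bar u\|\le\varepsilon,\ \theta(u)\le\delta\}.$$

Since $\bar v_1=0$, the first term of $\rho(u)$ is at most $\theta(u)$. Thus

$$\|u-\bar u\|\le\rho(u)\le\theta(u)+\|u-\bar u\|. \tag{3}$$

We first show that one step halves the error, up to a relative deviation of order $\rho(u)$.

**Lemma 1** *Under (A1)–(A3), there exist $\varepsilon_0,\delta_0,c>0$ with the following property. For each $u\in K(\varepsilon_0,\delta_0)$, equation (2) with $u^k=u$ has exactly one solution $v$, and $u^+=u+v$ satisfies*

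$$\|2(u^+-\bar u)-(u-\bar u)\|\le c\,\rho(u)\,\|u-\bar u\|, \tag{4}$$

$$\|u_1^+-\bar u_1\|\le c\,\|u-\bar u\|^2. \tag{5}$$

*Proof* Translate so that $\bar u=0$, and write

$$t=\|u\|,\quad \rho=\rho(u),\quad B=\Phi''(0),\quad M=\Phi'(u)+\Omega(u),\quad D=I+t^{-1}\Pi .$$

Below, $t$ is small and the constants in $O(\cdot)$ do not depend on $u$. By (A1) and Taylor's formula,

$$\Phi'(u)=A+B[u]+O(t^2),\qquad \Phi(u)=Au+\tfrac12B[u]u+O(t^3). \tag{6}$$

From $\Pi A=0$, (A3) and $\rho t=\|u_1\|+t^2$, we get

$$DA=A,\qquad D=O(t^{-1}),\qquad D\Omega(u)=O(\rho),\qquad D\omega(u)=O(\rho t). \tag{7}$$

Since $t\le\rho$, it follows that

$$DM=A+\Pi B[u/t]+O(\rho). \tag{8}$$

On $K(\varepsilon_0,\delta_0)$ we have $\|u/t-\bar v\|\le\delta_0$ and, by (3), $\rho\le\delta_0+\varepsilon_0$. So for small $\varepsilon_0$ and $\delta_0$, the matrix $DM$ lies within $1/(2\|\Psi^{-1}\|)$ of $\Psi$ throughout this set. Then $DM$ is invertible, with $\|(DM)^{-1}\|\le2\|\Psi^{-1}\|$. In particular, $M$ is invertible, and (2) has exactly one solution $v$.

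Let $z=2u^+-u=u+2v$. The terms containing $B$ cancel in $\Phi'(u)u-2\Phi(u)$, so (2) and (6) give

$$Mz=Mu-2\Phi(u)+2\omega(u)=-Au+\Omega(u)u+2\omega(u)+O(t^3). \tag{9}$$

Multiply (9) by $D$ and use (7). The result is

$$DMz=-Au_1+O(\rho t)=O(\rho t).$$

Hence $z=O(\rho t)$, which is (4).

Without the factor $D$, (9) and (A3) give $Mz+Au=O(t^2)$. Since $A-M=O(t)$ and $z=O(t)$,

$$2Au_1^+=A(z+u)=(A-M)z+(Mz+Au)=O(t^2).$$

As $A$ is injective on $(\ker A)^\perp$, this proves (5). □

*Remark 1* The proof also shows that $M^{-1}=(DM)^{-1}D=O(\|u-\bar u\|^{-1})$ and $v=O(\|u-\bar u\|)$ on $K(\varepsilon_0,\delta_0)$. These are the auxiliary bounds used in [10, Sects. 3.1 and 3.2] to apply the theorem to specific algorithms. The one-step lemma of [10] additionally allows directions outside $\ker A$ and more general perturbations. That generality is not needed for the theorem and is not pursued here.

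We can now prove [10, Theorem 1]. Its monotonicity assertion appears with an explicit contraction factor.

**Theorem 1** *Assume (A1)–(A3), and let $\bar\varepsilon,\bar\delta>0$. Then there exist $\varepsilon,\delta>0$ such that each $u^0\in K(\varepsilon,\delta)$ starts exactly one sequence $\{u^k\}$ whose steps $v^k=u^{k+1}-u^k$ solve (2). For all $k$, this sequence satisfies*

$$u^k\in K(\bar\varepsilon,\bar\delta),\qquad u_2^k\ne\bar u_2,\qquad \|u^{k+1}-\bar u\|\le\tfrac23\|u^k-\bar u\|.$$

*In particular, $\|u^k-\bar u\|$ decreases monotonically to zero. Moreover,*

$$\frac{\|u_1^{k+1}-\bar u_1\|}{\|u_2^{k+1}-\bar u_2\|}=O(\|u^k-\bar u\|)\quad\text{as }k\to\infty, \tag{10}$$

$$\lim_{k\to\infty}\frac{\|u_2^{k+1}-\bar u_2\|}{\|u_2^k-\bar u_2\|}=\frac12. \tag{11}$$

*Proof* Again let $\bar u=0$. With the constants of Lemma 1, set $C=3c+1$ and $r=\min\{\bar\varepsilon,\bar\delta,\varepsilon_0,\delta_0,1/2\}$, and define

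$$V(u)=\theta(u)+C\rho(u)+3C^2\|u\|,\qquad U=\{u\ne0\mid V(u)\le r\}.$$

Take $\varepsilon=\delta=r/(6C^2)$. By (3) and $C\ge1$,

$$K(\varepsilon,\delta)\subset U\subset K(r,r). \tag{12}$$

Let $u\in U$. Then Lemma 1 applies, and $c\rho(u)\le cr/C\le1/3$. By (4),

$$\left|\frac{2\|u^+\|}{\|u\|}-1\right|\le c\rho(u),\qquad\text{so}\qquad \tfrac13\|u\|\le\|u^+\|\le\tfrac23\|u\|. \tag{13}$$

Together with (5), this gives

$$\rho(u^+)\le3c\|u\|+\|u\|=C\|u\|. \tag{14}$$

The vector $2u^+/\|u\|$ lies within $c\rho(u)$ of $u/\|u\|$ by (4), and within $c\rho(u)$ of $u^+/\|u^+\|$ by (13). Therefore

$$\theta(u^+)\le\theta(u)+C\rho(u). \tag{15}$$

Combining (13)–(15), we obtain

$$V(u^+)\le\theta(u)+C\rho(u)+C^2\|u\|+2C^2\|u\|=V(u).$$

Thus $u^+\in U$. By (12), each $u^0\in K(\varepsilon,\delta)$ generates a unique sequence, and this sequence stays in $U\subset K(\bar\varepsilon,\bar\delta)$. The contraction estimate is part of (13), and (14) then shows that $\rho(u^k)\to0$.

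It remains to pass to the components. We have $\|u_1^k\|\le\rho(u^k)\|u^k\|$ and $\rho(u^k)\le r\le1/2$, so

$$\frac12\le1-\rho(u^k)\le\frac{\|u_2^k\|}{\|u^k\|}\le1. \tag{16}$$

Hence $u_2^k\ne0$ and

$$\frac{\|u_1^{k+1}\|}{\|u_2^{k+1}\|}\le2\rho(u^{k+1})\le2C\|u^k\|,$$

which is (10). Finally, $\|u^{k+1}\|/\|u^k\|\to1/2$ by (13), and $\|u_2^k\|/\|u^k\|\to1$ by (16). These two limits give (11). □

*Remark 2* The function $V$ decreases as its argument moves straight towards $\bar u$. So $U\cup\{\bar u\}$ is star-like with respect to $\bar u$, and by (12) it has nonempty interior. The proof thus exhibits a star-like domain of convergence that the iterates never leave.

## 3 Applications of the argument

Nothing in this section is needed for Theorem 1.

### 3.1 The leading term of the error

Regular halving of the error is the basis of known extrapolation techniques for singular equations; see [9] for the unperturbed method. For pNM, estimate (4) gives it the following precise form.

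**Corollary 1** *Assume (A1)–(A3), and choose $\varepsilon,\delta$ as in the proof of Theorem 1. For each $u^0\in K(\varepsilon,\delta)$, there exists $w\in\ker A\setminus\{0\}$ such that*

$$u^k=\bar u+2^{-k}w+O(4^{-k})\quad\text{as }k\to\infty.$$

*Proof* Let $\bar u=0$, $w^k=2^ku^k$ and $a_k=c\rho(u^k)\le1/3$. Then (4) reads

$$\|w^{k+1}-w^k\|\le a_k\|w^k\|.$$

By (13) and (14), $\sum_k a_k<\infty$. Consequently, for all $k$,

$$0<\|u^0\|\prod_{j=0}^\infty(1-a_j)\le\|w^k\|\le\|u^0\|\prod_{j=0}^\infty(1+a_j)<\infty .$$

Thus $u^k=O(2^{-k})$, and (14) gives $a_k=O(2^{-k})$. It follows that $w^{k+1}-w^k=O(2^{-k})$, so $w^k=w+O(2^{-k})$ for some $w$. The lower bound above shows that $w\ne0$. Since $\|w_1^k\|\le\rho(u^k)\|w^k\|\to0$, we have $w\in\ker A$. □

### 3.2 Equations without second derivatives

Section 2 used neither the symmetry of $B$ nor the linearity of $u\mapsto B[u]$.

**Corollary 2** *Let $\Phi$ be differentiable near a solution $\bar u$ of (1), with*

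$$\Phi'(\bar u+h)=A+B(h)+O(\|h\|^2)\quad\text{as }h\to0, \tag{17}$$

*where $B:\mathbb R^p\to\mathbb R^{p\times p}$ is continuous and $B(sh)=sB(h)$ for all $s\ge0$. Suppose that $\Psi=A+\Pi B(\bar v)$ is invertible for a unit vector $\bar v\in\ker A$, and that (A3) holds. Then the conclusions of Lemma 1, Theorem 1 and Corollary 1 are valid.*

*Proof* Let $\bar u=0$. By (17), the function

$$s\mapsto\Phi(su)-sAu-\tfrac12s^2B(u)u$$

has derivative $O(\|u\|^3)$, uniformly for $s\in[0,1]$. The mean value inequality therefore gives (6), with $B(u)$ in place of $B[u]$. Beyond (6) and the invertibility of $\Psi$, the proof of Lemma 1 uses only that $B(u)=O(t)$, that $B(u)/t=B(u/t)$, and that $B$ is continuous at $\bar v$. All three hold here. The proofs of Theorem 1 and Corollary 1 use the smoothness and regularity assumptions only through Lemma 1. □

If $\Phi'$ is locally Lipschitz and strongly semismooth at $\bar u$, then its directional derivative $B(h)=(\Phi')'(\bar u;h)$ is continuous and positively homogeneous, and satisfies (17); see [5, Sect. 7.4]. So the same proof gives attraction from a cone under the smoothness assumption of [6, 11]. The further results of those papers, such as acceleration and acceptance of the full step, are not treated here.
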